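# THE NOISE RESIDUE OF MEAN CURVATURE MOTION ON SMOOTH IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise mean curvature motion leaves in a smooth image. The image is sampled with pixel size $\varepsilon$, corrupted by Gaussian white noise of fixed variance $\sigma^2$, interpolated affinely on triangles, and evolved by the exact flow up to time $h^2$. Consider a regular closed level line, and scales $h\ge\varepsilon^{3/7-\delta}$, $\delta>0$, that stay away from its extinction. We prove that the remaining noise on this line has standard deviation of exact order $\sigma^{6/7}\varepsilon^{9/14}h^{-1/2}$. As $\varepsilon\to0$ it behaves like a Gaussian white noise diffused along the line, independently on distinct lines. Yet it is asymptotically uncorrelated with every linear function of the input noise. We deduce that, for images with Lipschitz gradient, the worst-case pointwise mean square error of optimally stopped curvature motion has exact order $\varepsilon^{36/35}$. The exponents come from near-critical percolation. The main analytic step is a linearization theorem for curve shortening that allows the perturbed curve to be fractal.

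**Key words.** image denoising, mean curvature motion, curve shortening, gradient percolation, central limit theorem

**AMS subject classifications.** 62H35, 53E10, 60K35, 60F05

## 1. Introduction.

**1.1. Noisy images and curvature motion.** A denoising filter makes two errors: it alters the image, and it lets some noise through. For mean curvature motion, one of the basic filters of image analysis [2], the first error follows from a Taylor expansion. This paper computes the second.

An *image* is a continuous function $u$ on $\mathbb R^2$ that is constant outside a compact set. Let $\Omega$ be a bounded open set. At the pixels $i\in\varepsilon\mathbb Z^2$ we observe
$$v(i)=u(i)+n(i),$$
where the $n(i)$ are independent $N(0,\sigma^2)$ variables in $\Omega$ and vanish outside. We cut all grid squares along parallel diagonals and extend $v$ affinely to each triangle. The filtered image $M_tv$ is the viscosity solution [5, 9] at time $t$ of
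$$\partial_tU=|DU|\,curv(U),\qquad U(\cdot,0)=v,$$
where $curv(U)=\operatorname{div}(DU/|DU|)$. We always write $t=h^2$, so that $h$ is the spatial scale of the filter.

**1.2. The noise residue.** Buades, Coll, and Morel [4] compare filters through their *method noise*, here $u-M_tu$, and through the noise that survives filtering. For a nonlinear filter, the second quantity depends on the image.

DEFINITION 1.1 (noise residue). *The noise residue of curvature motion is*
$$R(x,t)=M_tv(x)-M_tu(x).$$

They find a residual variance of order $\sigma^2\varepsilon^2/h^2$ for Gaussian smoothing. For a Gaussian mean in the direction of the level line, whose method noise has the same form as that of curvature motion, they find a variance at most of order $\sigma^2\varepsilon/h$ [4, Theorems 2.2–2.4].

The second computation takes the direction to be independent of the noise. Curvature motion has no access to such a direction. The gradient of $v$ has size $\sigma/\varepsilon$ and is nearly all noise, and the level lines of $v$ are percolation interfaces.

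**1.3. What is proved.** We work on the following level lines.

DEFINITION 1.2 (regular level line). *A Jordan curve $\Gamma\subset\Omega$ is a regular level line of $u$ if $u$ equals a constant $\lambda_0$ on $\Gamma$, and $u$ is $C^\infty$ with $Du\ne0$ near $\Gamma$.*

Fix $\sigma,\delta>0$ and let $\varepsilon\to0$. Follow a regular level line at scales $h\ge\varepsilon^{3/7-\delta}$, up to any fixed time before it disappears. Theorem 2.1 establishes three facts about the residue on this line.

- Its variance has exact order $\sigma^{12/7}\varepsilon^{9/7}/h$.
- It is asymptotically a Gaussian field, obtained by diffusing a white noise along the line. Distinct lines carry independent fields.
- It is asymptotically uncorrelated with the output of every linear filter applied to $n$.

Theorem 2.2 then gives the denoising rate. Over a ball of images with Lipschitz gradient, with no assumption on their level lines, the best worst-case mean square error at a point has exact order $\varepsilon^{36/35}$.

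The exponents have a simple explanation. Noise turns $\Gamma$ into a dust of small loops and one long fractal curve, the *front*, whose width is
$$w=\sigma^{4/7}\varepsilon^{3/7}.\tag{1.1}$$
The flow erases the dust. It then averages the signed area between the front and $\Gamma$ over a length $h$, that is, over $h/w$ nearly independent bumps of height $w$. This gives the variance $w^3/h$.

The difficulty is to justify the averaging. The residue is much smaller than $w$, so trapping the front between two parallel curves does not detect it. Moreover, the front is far from being a graph over $\Gamma$, so the usual linearization does not apply.

**1.4. Earlier work.** Arias-Castro and Donoho [3] computed the risks of one-pass and two-pass median filters. They singled out the statistical analysis of curvature motion and related equations as a challenge. Coupier, Desolneux, and Ycart [7] studied the removal of small components of level sets under impulse noise. Ciomaga and Morel [6] proved that curvature motion can be computed by shortening the level lines one by one.

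The width (1.1) was predicted by Sapoval, Rosso, and Gouyet [21]. Nolin [18] proved this exponent and the uniqueness of the front for straight gradient percolation, and Lemma 4.1 adapts his extremal crossing argument. Our bounds hold up to constants thanks to Kesten's scaling relation [14] and the arm estimates of Du, Gao, Li, and Zhuang [8]. We count crossings of annuli in the manner of Aizenman and Burchard [1]. Lemma 5.3 uses the revealment method of Schramm and Steif [22].

Section 3 combines swept area with time multiplied by the tangent angle. This idea is due to Neves [17] and to Sobnack and Topping [23, 24], who used it to prove that curves become graphical or regular after a delay. We adapt it to a moving curved reference and use the swept area to locate the curve, to a precision far below its initial roughness.

**1.5. What is not covered.** The theorems concern the exact flow and the interpolation of section 1.1, whose pixel graph is the triangular lattice. They do not cover median filters or finite difference schemes, which can reconnect level lines. The limit theorem does not cover edges or critical points. Finally, we bound the intensity of the limiting white noise above and below, but do not prove that it converges.

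**1.6. Organization.** Section 2 states the two main theorems. Section 3 is deterministic and linearizes the flow of a rough curve. Section 4 shows that the front satisfies its hypotheses, and section 5 studies the area under the front. Section 6 proves the main theorems, and section 7 compares the resulting rates.

## 2. The main statements.

We write $X\asymp Y$ when $cY\le X\le CY$ for positive constants $c,C$, which may change from line to line.

**2.1. Level lines and their flow.** We use the following known facts [5, 6, 9, 10, 11, 16].

(F1) The operator $M_t$ preserves order. It commutes with translations, with parabolic scaling, and with the maps $v\mapsto av+b$. In particular it is a contraction for the uniform norm.

(F2) A smooth or polygonal Jordan curve has a curve shortening flow. This flow is smooth and embedded at positive times, and it shrinks to a point at time (enclosed area)$/2\pi$. Disjoint curves remain disjoint.

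(F3) If $\lambda$ is not the value of $v$ at a pixel, then $\{v=\lambda\}$ is a finite union of disjoint Jordan polygons, and $\{M_tv=\lambda\}$ is the union of their flows. Likewise, $M_tu=\lambda_0$ on the flow $\Gamma_t$ of a regular level line.

Given $\lambda$, call $x$ *black* at time $t$ if $M_tv(x)>\lambda$, and *white* if $M_tv(x)<\lambda$. By (F3) and continuity, a point off the evolved curves has the color of infinity exactly when an even number of them surround it. We call this the *parity rule*.

**2.2. The linearized equation.** Fix $T$ smaller than the extinction time of $\Gamma$. Let $\xi$ be arclength on $\Gamma$, carried to $\Gamma_t$ along the normal trajectories. Let $\ell$ and $\kappa$ be the arclength and curvature of $\Gamma_t$. Infinitesimal normal displacements of $\Gamma_t$ satisfy
$$f_t=f_{\ell\ell}+\kappa^2f.\tag{2.1}$$
The solution at $x\in\Gamma_t$ is $\int K(\xi)f(\xi,0)\,d\xi$, for a positive kernel $K=K_{x,t}$. The Gaussian bounds for fundamental solutions [15] and the maximum principle give, for $0<t\le T$,
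$$K\le \frac Ch,\qquad \int K\asymp1,\qquad \int K^2\asymp \frac1h,\qquad \int|K'|\le \frac Ch,\qquad \int K'^2\le \frac C{h^3}.\tag{2.2}$$
We put $m=m_{x,t}=\int_\Gamma K/|Du|\,d\xi$, so that $m\asymp1$.

**2.3. The residue and the denoising rate.**

THEOREM 2.1 (noise residue). *Let $\Gamma$ be a regular level line of $u$, and let $T$ be smaller than its extinction time. Fix $\sigma\ge\sigma_0>0$ and $\delta>0$. Call $(x,t)$ admissible if $x\in\Gamma_t$ and $\varepsilon^{3/7-\delta}\le h\le\sqrt T$, and put*
$$S=\sigma^{6/7}\varepsilon^{9/14}h^{-1/2}.$$
*The following hold as $\varepsilon\to0$, uniformly over admissible pairs. The constants $c,C$ depend only on $u,\Gamma,T,\sigma_0,\delta$.*

(i) *$E\,R(x,t)=o(S)$ and $cS^2\le Var\,R(x,t)\le CS^2$.*

(ii) *There is a deterministic function $\beta_\varepsilon:\Gamma\to[c,C]$ with the following property. Let $W$ be a Gaussian white noise on $\Gamma$ and put*
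$$G(x,t)=\frac{\sigma^{6/7}\varepsilon^{9/14}}{m_{x,t}}\int_\Gamma K_{x,t}\sqrt{\beta_\varepsilon}\;dW.$$
*For any fixed number of admissible pairs, the Lévy–Prokhorov distance between the joint law of the variables $R/S$ and that of the variables $G/S$ tends to zero. This holds jointly for finitely many distinct regular level lines, with independent white noises.*

(iii) *The correlation between $R(x,t)$ and $\sum_{i\in\Omega} a_in(i)$ tends to zero, uniformly over all nonzero deterministic vectors $(a_i)$.*

Thus the residue looks like a linearly filtered white noise, but by (iii) it is not a linear filtering of $n$.

THEOREM 2.2 (denoising rate). *Fix $\sigma>0$, $B>0$, and $x\in\Omega$. Let $\mathcal F$ be the set of compactly supported $C^1$ images for which $|u|$, $|Du|$, and the Lipschitz constant of $Du$ are at most $B$. Then, as $\varepsilon\to0$,*
$$\inf_{t\ge0}\ \sup_{u\in\mathcal F}\ E\big(M_tv(x)-u(x)\big)^2\asymp\varepsilon^{36/35}.$$
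*This order is attained at $h=\varepsilon^{9/35}$.*

## 3. Curve shortening of a rough curve.

**3.1. Tame curves.** Orient $\Gamma$ so that, in the direct frame $(\tau,\nu)$ of tangent and normal, $\nu$ points toward increasing $u$. Write $d\ell=j\,d\xi$, so that $j_t=-\kappa^2j$. Near $\Gamma_t$ we use the coordinates
$$z=\Gamma(\xi,t)+y\,\nu(\xi,t),\qquad J=1-\kappa y .$$
Choose $y_0$ so that these coordinates are valid, with $|\kappa y|\le1/10$, for $|y|\le2y_0$ and $t\le T$. At $t=0$ we call this region the *band*. We also require that the band lie in $\Omega$ and that $u$ be smooth there, with $\partial_yu\ge c$.

We picture $\xi$ as horizontal and $y$ as vertical, and lift closed curves to the plane $(\xi,y)\in\mathbb R^2$. In this section constants depend only on $\Gamma$ and $T$.

DEFINITION 3.1. *Let $\Theta\ge1$. A smooth or polygonal Jordan curve $\gamma$ is $(r,\Theta)$-tame if the following hold.*

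(T1) *It lies in $\{|y|\le r\}$ and is homotopic to $\Gamma$ in the band.*

(T2) *If $z'$ comes after $z$ on its lift, then $\xi(z')\ge\xi(z)-r$.*

(T3) *In the $(\xi,y)$-plane, for every arc of the lift and every point $p$ off that arc, the increment of $\arg(z-p)$ along the arc is at most $\Theta$ in absolute value.*

Nothing is assumed about the length or curvature of $\gamma$. Its *mean height* above the point $\xi$ is
$$f_0(\xi)=\int_{-r}^r\big(\mathbf 1_{\{(\xi,y)\text{ is below }\gamma\}}-\mathbf 1_{\{y<0\}}\big)J\,dy,$$
where "below" refers to the side of $\gamma$ containing $\{y=-y_0\}$.

THEOREM 3.2 (linearization). *Let $\gamma$ be $(r,\Theta)$-tame, with $\Theta r^2\le c$. Let $f$ solve (2.1) with initial value $f_0$. For $C\Theta r^2\le t\le T$, the flow $\gamma_t$ is homotopic to $\Gamma_t$ within $\{|y|\le y_0\}$, and all its points satisfy*
$$|y-f(\xi,t)|\le C\,\Theta^{4/3}\,r\,(r/h)^{2/3}.$$

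What matters later is that the exponent $2/3$ exceeds the exponent $1/2$ of random averaging.

Let $\theta$ and $\vartheta$ be the tangent angles of $\gamma_t$ and $\Gamma_t$, and put $\alpha=\theta-\vartheta(\xi,t)$. The angles are real valued, with jumps smaller than $\pi$ at corners. Both curves have the same rotation index, so $\alpha$ is periodic. We also introduce
$$\eta=j\,(y-\kappa y^2/2)\,d\xi,\qquad a_0(\xi)=\int_0^\xi f_0 .$$
At every time, $d\eta$ is minus the Euclidean area form.

LEMMA 3.3. *On an $(r,\Theta)$-tame curve, the oscillation of $\alpha$ is at most $C\Theta$. Along every arc of the lift,*
$$\int_z^{z'}\eta=a_0(\xi(z'))-a_0(\xi(z))+O(\Theta r^2).\tag{3.1}$$
*Over a full period, $\int_\gamma\eta=\int_\Gamma f_0$.*

*Proof.* By Hopf's secant argument [13], the tangent of a simple arc from $z$ to $z'$ turns by the sum of the increments of $\arg(\cdot-z)$ and $\arg(\cdot-z')$. In the $(\xi,y)$-plane this is at most $2\Theta$. Passing to $\alpha$ multiplies the horizontal component of the tangent by $J>0$, which changes the angle by less than $\pi/2$. This proves the first claim.

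Let $N(\xi,y)$ be the signed number of crossings of the arc with the vertical half-line above $(\xi,y)$. By (T3), $|N|\le C\Theta$. Summing over the crossings of each vertical line gives
$$\int_z^{z'}\eta=\int d\xi\int_{-r}^r\big(N(\xi,y)-N(\xi,-2r)\mathbf 1_{\{y<0\}}\big)J\,dy .$$
If $\xi(z)+r<\xi<\xi(z')-r$, then by (T2) the arc contains all crossings of the lift with that vertical line. The inner integral is then $f_0(\xi)$. If $\xi<\xi(z)-r$ or $\xi>\xi(z')+r$, the arc has no crossing. The other values of $\xi$ have measure at most $4r$ and contribute $O(\Theta r^2)$. For the closed curve, the same count has no end terms. ∎

**3.2. Proof of Theorem 3.2.** We use only (T1) and Lemma 3.3. These persist, with other constants, if a polygon is pushed slightly to either side and its corners are rounded. The mean heights of the two resulting curves tend to $f_0$ in $L^1$, and their flows enclose $\gamma_t$. We may therefore assume that $\gamma$ is smooth.

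*Step 1. Evolution equations.* Let $s$ be arclength on $\gamma_t$. Its unit tangent is $e=\tau\cos\alpha+\nu\sin\alpha$, and its velocity is $V=\gamma_{ss}$. Put $\Box=\partial_t-\partial_s^2$ along the flow. Then $\Box\theta=0$, and an ambient function $\varphi$ satisfies $\Box \varphi=\varphi_t-D^2\varphi(e,e)$. Differentiating the coordinates at a fixed point of the plane gives
$$Dy=\nu,\qquad D\xi=\frac{\tau}{jJ},\qquad y_t=-\kappa,\qquad \xi_t=\frac{y\kappa_\ell}{jJ},\qquad D_e\tau=\frac{\kappa\cos\alpha}{J}\,\nu .$$
Hence $\Box y=-\kappa+\kappa\cos^2\alpha/J$. At an extremum of $y$ we have $y_s=\sin\alpha=0$, so $\Box y=\kappa^2y/J$. The maximum principle gives $|y|\le Cr$ on $\gamma_t$. The curve thus stays homotopic to $\Gamma_t$, and by (F2) it exists up to time $T$.

For a function $\varphi(\xi,t)$, the same formulas give
$$\Box\varphi=\varphi_t-\varphi_{\ell\ell}+O\big((\sin^2\alpha+r)|\varphi_{\ell\ell}|+(|\sin\alpha|+r)|\varphi_\ell|\big).\tag{3.2}$$
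Applying this to $\vartheta$ shows that $|\Box\alpha|\le C$.

Since $d\eta$ does not depend on time, $\partial_t\eta$ is closed. It equals $-d\vartheta$ along $\Gamma_t$, and its normal component is $O(|y|)$. On the lift we can therefore write $\partial_t\eta=d\psi$, with $\psi=-\vartheta+O(y^2)$. If $q$ is a material parameter on $\gamma_t$, then
$$\partial_t[\eta(\gamma_q)]-\partial_q[\eta(V)]=(\partial_t\eta)(\gamma_q)+d\eta(V,\gamma_q)=\partial_q(\psi+\theta).$$
So there is a function $A$ on the lifted flow, the *swept area*, such that
$$A_s=\eta(e),\qquad A_t=\theta+\psi+\eta(V)=\alpha+\eta(V)+O(r^2).$$
Now $\eta(e)=b\,\tau\cdot e$, where $b=(y-\kappa y^2/2)/J$ satisfies $b_y=1+O(r)$ and $b_\ell=O(r^2)$. Hence $A_{ss}=\eta(V)+\sin\alpha\cos\alpha+O(r|\sin\alpha|+r^2)$, and
$$\Box A=\alpha-\sin\alpha\cos\alpha+O(r|\sin\alpha|+r^2).\tag{3.3}$$

Let $a(\xi,t)$ solve $a_t=a_{\ell\ell}$ with initial value $a_0$. Since $\partial_t\partial_\ell=\partial_\ell\partial_t+\kappa^2\partial_\ell$, we have $a_\ell=f$. As $|f_0|\le Cr$, linear parabolic estimates give
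$$|a_\ell|\le Cr,\qquad|a_{\ell\ell}|\le Crt^{-1/2},\qquad|a_{\ell\ell\ell}|\le Crt^{-1}.\tag{3.4}$$
The increments of $A$ and $a$ over a period are constant in time, and they are equal by Lemma 3.3. So $A-a$ is a function on the closed curve $\gamma_t$. By (3.1), we can fix the additive constant in $A$ so that $|A-a|\le C\Theta r^2$ at $t=0$.

*Step 2. The curve becomes a graph.* Subtracting $t\alpha$ removes the unbounded term of (3.3):
$$\Box(A-a-t\alpha)=-\sin\alpha\cos\alpha+O(r+t+rt^{-1/2}).$$
By the maximum principle,
$$|A-a-t\alpha|\le t/2+C(\Theta r^2+rt+t^2+r\sqrt t).$$
Put $t_1=C_2\Theta r^2$. If $C_2$ is large and $\Theta r^2$ is small enough, the right side is at most $0.51\,t_1$ at time $t_1$.

Consider an arc of $\gamma_{t_1}$ of length $C_1r$. We choose $C_1$ large first, and then $C_2$. Since $|y|\le Cr$ and $y_s=\sin\alpha$, the arc has a point where $|\sin\alpha|\le0.05$. Since $|\partial_s(A-a)|\le Cr$, the function $A-a$ varies by at most $CC_1r^2\le0.02\,t_1$ on the arc. Hence $\alpha$ varies by at most $1.04$ on it.

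It follows that $\alpha(\cdot,t_1)$ is everywhere within $1.1$ of $\pi\mathbb Z$. As $1.1<\pi/2$, the multiple of $\pi$ is the same at all points. It is an even multiple, because $\xi_s$ has the sign of $\cos\alpha$ and $\xi$ increases over a period. We choose the determination of $\theta$ that makes it zero. This adds a constant times $t$ to $A$, and preserves both $A(\cdot,0)$ and (3.3).

Thus $|\alpha|\le1.1$ at time $t_1$. Since $|\Box\alpha|\le C$, all values of $\alpha$ for $t\le2t_1$ lie within $Ct_1$ of its initial range. That range has length at most $C\Theta$, so
$$|\alpha|\le C\Theta\qquad(0\le t\le2t_1).\tag{3.5}$$

*Step 3. Smoothing.* After $t_1$, and as long as $|\alpha|\le1.2$, the curve is a graph $y=g(\xi,t)$ with bounded slope. It solves a uniformly parabolic equation
$$g_t=P(\xi,t,g,g_\xi)\,g_{\xi\xi}+Q(\xi,t,g,g_\xi).$$
Here $P,Q$ are smooth, and $Q(\xi,t,0,0)=0$ because $\Gamma_t$ is a solution. We can therefore regard it as a homogeneous linear equation for $g$. The interior Hölder estimate for $g_\xi$ controls its coefficients at scale $\sqrt{t-t_1}$. The interior Schauder estimates [15] then give
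$$|g_\ell|\le Cr(t-t_1)^{-1/2},\qquad|g_{\ell\ell}|\le Cr(t-t_1)^{-1}.\tag{3.6}$$
Since $|\Box\alpha|\le C$, the bound $|\alpha|<1.2$ lasts for a fixed positive time. After that time (3.6) gives $|\alpha|\le Cr$. So the value $1.2$ is never reached, and (3.6) holds up to $T$.

*Step 4. Conclusion.* Combine (3.2)–(3.6), using $\alpha-\sin\alpha\cos\alpha=O(|\alpha|^3)$ for $t\ge 2t_1$. We obtain
$$|\Box(A-a)|\le\begin{cases}C(\Theta+rt^{-1/2}),&t\le2t_1,\\ C(r^3t^{-3/2}+r^2t^{-1/2}),&t\ge2t_1.\end{cases}$$
The maximum principle gives $|A-a|\le C\Theta^2r^2$ up to time $T$.

For $t\ge2t_1$, view $H=A-a$ as a periodic function of $\ell$. Then $H_\ell=g-\kappa g^2/2-f$, and $|H_{\ell\ell\ell}|\le Cr/t$ by (3.4) and (3.6). The Landau–Kolmogorov inequality yields
$$\|H_\ell\|_\infty\le C\|H\|_\infty^{2/3}\|H_{\ell\ell\ell}\|_\infty^{1/3}\le C\Theta^{4/3}r^{5/3}t^{-1/3}.$$
Since $g^2\le Cr^2$, the theorem follows. ∎

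## 4. The level lines of a noisy image.

The proof of Theorem 2.2 rescales the image, so from now on we let $\sigma$ vary as well. With $w$ as in (1.1), we assume only that
$$\sigma\ge\sigma_0,\qquad\varepsilon\ge w^{50},\qquad w\to0.\tag{4.1}$$
In particular $\varepsilon\le Cw^{7/3}$. Put
$$L=\log(1/w),\qquad r=wL^2 .$$
An event holds *with overwhelming probability* if it fails with probability $O(w^k)$ for every $k$.

We consider levels $\lambda=\lambda_0+\mu$ with $|\mu|\le w$, and all estimates are uniform in $\mu$. They depend on $u$ only through the restriction of $u-\lambda_0$ to the band, and not on the position of the grid. Sections 4 and 5 concern only the band, so we may assume there that $\lambda$ is not a pixel value.

**4.1. Percolation estimates.** The colors of the pixels form an independent site percolation on the triangular lattice. Each triangle carries at most one segment of $\{v=\lambda\}$. An arc of level line is bordered by a black lattice path on one side and a white one on the other.

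For $\rho\ge100\varepsilon$, a *circuit at $(z,\rho)$* is a closed lattice path of one color that surrounds $z$ in the annulus $\rho<|\cdot-z|<2\rho$. No level line meets a circuit.

The correlation length at density $p$ is comparable to $|p-1/2|^{-4/3}$ lattice steps, by [14] and [8, Theorem 1.3]. Exponential decay above this length and the Russo–Seymour–Welsh bounds below it [19] give the following statements. They extend from constant to variable densities by monotone coupling.

(P1) If each site of the annulus is black with probability at least $1/2+q$, a black circuit exists with probability at least $1-C\exp(-c\rho q^{4/3}/\varepsilon)$.

(P2) If each site is black with probability at least $1/2-q\ge1/4$, and $\rho q^{4/3}/\varepsilon\le k$, a black circuit exists with probability at least $c(k)>0$.

In the band, the probability that $i$ is black differs from $1/2$ by a quantity comparable to $(u(i)-\lambda)/\sigma$. Also $(w/\sigma)^{4/3}/\varepsilon=1/w$. For annuli in the band we therefore have
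$$P(\text{black circuit at }(z,\rho))\ge c\qquad\text{if }100\varepsilon\le\rho\le w,\ \ y(z)\ge-10w,\tag{4.2}$$
$$P(\text{black circuit at }(z,\rho))\ge1-Ce^{-cy(z)/w}\qquad\text{if }\rho\ge w,\ \ y(z)\ge3\rho.\tag{4.3}$$
The same holds for white circuits, with $-y$ in place of $y$.

Circuits at $(z,\rho)$ and $(z',\rho)$ intersect if $\rho<|z-z'|<2\rho$. A sequence of circuits of one color, with consecutive centers so spaced, is thus connected. We call it a *chain*.

Take a point with $|y|\le10w$. By Harris's inequality [12], a black chain of radius $w$ runs vertically from this point up to $y=y_0$ with probability at least
$$\prod_{k\ge0}\max(c,1-Ce^{-ck})>0.\tag{4.4}$$
The same holds for a white chain running down.

**4.2. The front.** The *slab* over an arc $I\subset\Gamma$ is the set $I\times[-y_0/2,y_0/2]$.

LEMMA 4.1. *The probability that two disjoint arcs of level lines cross the slab over $I$ from left to right is at most $Ce^{-c|I|/w}$.*

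*Proof.* We may assume $|I|\ge100w$. Over $I$, choose at least $c|I|/w$ disjoint columns of width about $20w$, running from $y=-y_0$ to $y=y_0$. Take each to be a topological rectangle made of triangles.

If two disjoint arcs cross a column, the black path bordering the lower arc lies below the white path bordering the upper arc. The columns are independent. It therefore suffices to show that, with probability at least $c$, a column has no white horizontal crossing above a black one.

By (4.2), (4.4), and Harris's inequality, with probability at least $c$ a white chain crosses the column at height $3w$ and is joined to the bottom by a white chain. Then either there is no black crossing, and we are done, or the lowest black crossing $\Lambda$ lies in $\{y>0\}$.

Condition on any such value of $\Lambda$. The sites above it keep their original product law. In an unconditioned configuration, a black path joins $\{y<0\}$ to the top with probability at least $c$, by (4.4). The part of this path after its last visit to $\Lambda$ uses only sites above $\Lambda$. So with conditional probability at least $c$, a black path joins $\Lambda$ to the top. No white crossing then lies above $\Lambda$, and hence none lies above any black crossing. ∎

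Call a level line *small* if its diameter is less than $r$, and *large* otherwise.

LEMMA 4.2. (i) *If $|y(z)|\le r$ and $0<\rho\le r$, the probability that a small level line of diameter at least $\rho$ surrounds $z$ is at most $Ce^{-c\rho/w}$.*

(ii) *With overwhelming probability, exactly one large level line $\gamma$ meets $\{|y|\le y_0/2\}$. This line, the front, lies in $\{|y|\le r/2\}$, has black on its upper side, and is $(r,L^8)$-tame.*

*Proof.* (i) We may assume $\rho\ge100w$. By summing over dyadic scales, it suffices to treat diameters in $[\rho,2\rho]$. Put $\rho'=\rho/100$.

Suppose the line has a point with $|y|\ge4\rho'$. Then there is no circuit at $(z',\rho')$ for some $z'$ with $|y(z')|\ge3\rho'$, taken from a fixed net of $O(1)$ points. This is controlled by (4.3). Otherwise the line has horizontal extent at least $\rho/2$. It then crosses twice one of $O(1)$ slabs of length $\rho'$, and Lemma 4.1 applies.

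(ii) Put $\rho'=r/100$ and cut $\Gamma$ into arcs of length between $\rho'$ and $2\rho'$. A union bound shows that the following hold with overwhelming probability.

- No slab over these arcs is crossed twice.
- Every point with $4\rho'\le|y|\le y_0/2$ is surrounded by a circuit of radius $\rho'$.
- A black chain of radius $\rho'$ follows $\{y=5\rho'\}$, and a white one follows $\{y=-5\rho'\}$.

By the second property, a large line meeting $\{|y|\le y_0/2\}$ lies in $\{|y|\le4\rho'\}$. It crosses some slab. It cannot cross that slab twice, so it winds around the band and crosses every slab exactly once. Hence there is at most one such line, and it satisfies (T1) and (T2). Some level line separates the two chains, and it is large because it surrounds one of them. This gives existence and identifies the black side.

It remains to prove (T3). Suppose that $k$ disjoint arcs of level lines cross an annulus of radii $\rho/2$ and $3\rho$ in the band, where $100\varepsilon\le\rho\le w$. They cut it into $k$ sectors. For each color, at least $k/2$ sectors contain a lattice path of that color crossing the annulus of radii $\rho$ and $2\rho$. By (4.2), for one of the two colors such a crossing has probability at most $1-c$. The van den Berg–Kesten inequality [12] bounds the probability of the $k$ arcs by $(1-c)^{k/2}$.

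Take $k=\lceil L^2\rceil$ and a union bound over dyadic radii and fine nets of centers. With overwhelming probability we obtain:

$(*)$ For $\varepsilon\le\rho\le10r$, a disk of radius $10\rho$ meets at most $CL^6$ nonoverlapping arcs of $\gamma$ of diameter at least $\rho$.

Indeed, the disk is covered by the inner disks of $O(L^4)$ of these annuli, with radii comparable to $\min(\rho,w)/10$. For $\rho=O(\varepsilon)$ the claim follows instead by counting triangles.

Now work in the $(\xi,y)$-plane, where local distances change only by bounded factors. Given an arc and a point $p$, cut the arc at its first and last visits to the vertical line through $p$. The outer pieces lie in half-planes, so each changes the argument by at most $\pi$. The same holds for the whole arc if there is no visit. The middle piece has diameter at most $4r$, by (T1) and (T2).

If the argument changes by $2\pi k$ on the middle piece, that piece contains $k$ nonoverlapping arcs making one full turn each. Such an arc, if its maximal distance to $p$ is $\rho$, has diameter at least $\rho$. By $(*)$ there are $O(L^6)$ of them for each dyadic value of $\rho\ge C\varepsilon$, and by (4.1) there are $O(L)$ such values. Only $O(1)$ have $\rho\le C\varepsilon$, since each contains a corner of the polygon. Thus $k=O(L^7)$. ∎

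## 5. The area under the front.

**5.1. A local description.** The front is a global object, but the side on which a point lies can be read locally. Switch the color of $z$ once for each small level line that surrounds it. Put $\chi_\mu(z)=1$ if the result is white, and $\chi_\mu(z)=0$ otherwise. This depends only on $v$ in the disk $B(z,r)$. Exchanging the two colors replaces $\chi_\mu$ by $1-\chi_\mu$.

There is an equivalent description:

$(**)$ $\chi_\mu(z)=1$ if and only if there is a connected white set of diameter at least $r$ that either contains $z$, or has $z$ in a complementary component of diameter less than $r$.

If $\chi_\mu(z)=1$, take the white component just outside the outermost small line around $z$, or the component of $z$ if there is no such line. Conversely, enlarge the given set to a white component. No small line surrounds this component, and $z$ lies in it or in one of its small holes. So $\chi_\mu(z)=1$.

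By $(**)$, $\chi_\mu(z)$ is nonincreasing in each pixel value and nondecreasing in $\mu$. Put
$$F_\mu(\xi)=\int_{-r}^r\big(\chi_\mu(\xi,y)-\mathbf 1_{\{y<0\}}\big)J\,dy,\qquad Z_\mu(\varphi)=\int_\Gamma\varphi F_\mu\,d\xi .$$
On the event of Lemma 4.2(ii), $F_\mu$ is the mean height of the front. In all cases $|F_\mu|\le Cr$, and $F_\mu(\xi)$ depends only on the pixels within $3r$ of $\Gamma(\xi,0)$.

We fix a partition of $\Gamma$ into *blocks* of length between $r$ and $2r$.

**5.2. Mean and variance.** The front must have no systematic displacement, to a precision much finer than its width. This comes from a symmetry.

LEMMA 5.1. *For every Lipschitz function $\varphi$,*
$$EZ_\mu(\varphi)=\mu\int_\Gamma\frac{\varphi}{|Du|}+O\Big(r^2\int_\Gamma(|\varphi|+|\varphi'|)\Big).$$

*Proof.* Replacing $\varphi$ by its mean on each block costs $O(r^2\int|\varphi'|)$. Let $I$ be a block and let $p$ be the value of $Du$ at one of its points. It suffices to prove
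$$EZ_\mu(\mathbf 1_I)=|I|\big(\mu/|p|+O(r^2)\big).\tag{5.1}$$

Let $\Phi(z,b)$ be the probability that $\chi(z)=1$ when $u-\lambda$ is replaced by the affine function $b+p\cdot(\cdot-z)$, with noise at all nearby pixels. It is $\varepsilon\mathbb Z^2$-periodic in $z$ and nonincreasing in $b$. Reflection through a pixel preserves the triangulation. Combining it with $n\mapsto-n$ gives $\Phi(-z,-b)=1-\Phi(z,b)$. The average $\bar\Phi(b)$ of $\Phi(\cdot,b)$ over a grid square therefore satisfies
$$\bar\Phi(b)+\bar\Phi(-b)=1.\tag{5.2}$$

Let $z=(\xi,y)\in I\times[-r,r]$. On $B(z,2r)$, the function $u-\lambda$ is within $Cr^2$ of the affine function with $b=|p|y-\mu$. By monotonicity, $E\chi_\mu(z)$ lies between the two values $\Phi(z,|p|y-\mu\pm Cr^2)$.

Integrate this over the window $\xi\in I$, $|y-\mu/|p||\le3r/4$. Outside the window the contribution to (5.1) is negligible, by Lemma 4.2(ii). On each grid square $y$ varies by $O(\varepsilon)=O(r^2)$, so we may replace $\Phi$ by $\bar\Phi$ after enlarging $C$. The boundary squares and the factor $J$ each cost $O(r^2|I|)$. So does the shift by $Cr^2$, because $0\le\bar\Phi\le1$.

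By (5.2), the integral of $\bar\Phi(|p|y-\mu)$ across the window is $3r/4$. The integral of $\mathbf 1_{\{y<0\}}$ is $3r/4-\mu/|p|$. This proves (5.1). ∎

LEMMA 5.2. *For every $\varphi\in L^2(\Gamma)$, $Var\,Z_0(\varphi)\le Cw^3\int\varphi^2$. For every arc $I$ with $|I|\ge r$, $Var\,Z_0(\mathbf 1_I)\ge cw^3|I|$.*

*Proof.* Write $\chi=\chi_0$, and define $\chi^\rho$ in the same way with $\rho\le r$ in place of $r$. By Lemma 4.2(i), $P(\chi^\rho(z)\ne\chi(z))\le Ce^{-c\rho/w}$. For $\rho\ge w$, the variables $\chi^\rho(z)$ and $\chi^\rho(z')$ are independent when $|z-z'|\ge3\rho$. Hence the covariance of $\chi(z)$ and $\chi(z')$ is $O(e^{-c|z-z'|/w})$.

Next suppose $-r\le y(z)\le-5w$, and put $\rho=|y(z)|/5$. Suppose there is a white circuit at $(z,\rho)$, and no small line of diameter at least $\rho$ surrounds $z$. Then the white component of this circuit has diameter at least $r$, and $(**)$ gives $\chi(z)=1$. The case $y(z)\ge5w$ is symmetric. By (4.3) and Lemma 4.2(i), $Var\,\chi(z)\le Ce^{-c|y(z)|/w}$. Combining the two bounds,
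$$|Cov(\chi(z),\chi(z'))|\le Ce^{-c(|z-z'|+|y(z)|)/w}.$$
Integrating, with $2|\varphi(\xi)\varphi(\xi')|\le\varphi(\xi)^2+\varphi(\xi')^2$, gives the upper bound.

For the lower bound, choose at least $c|I|/w$ points $z_k\in I$, at distance at least $10w$ from each other and from the ends of $I$. Let $E_k$ be the event that a white chain of radius $w$ runs from $z_k$ down to $y=-2r$. These events are independent, and $P(E_k)\ge c$ by (4.4).

On $E_k$ we have $\chi=1$ on $B(z_k,w)$, by $(**)$. A black chain running up shows that $P(\chi(z)=0)\ge c$ on the same disk. So for $z$ in this disk,
$$Cov(\chi(z),\mathbf 1_{E_k})=P(E_k)\,P(\chi(z)=0)\ge c.$$
For all other $z$ this covariance is nonnegative, by Harris's inequality. Thus $Cov(Z_0(\mathbf 1_I),\mathbf 1_{E_k})\ge cw^2$. Bessel's inequality gives $Var\,Z_0(\mathbf 1_I)\ge c\,(|I|/w)\,w^4$. ∎

**5.3. Correlation with linear filters.** The mean height can be computed from a very small fraction of the pixels near the front. This prevents it from correlating with linear functions of the noise.

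LEMMA 5.3. *For every $Y=\sum_{i\in\Omega} a_in(i)$ and every $\varphi\in L^2(\Gamma)$,*
$$|Cov(Z_0(\varphi),Y)|\le Cw^{3/2+c}\,\|\varphi\|_2\,(Var\,Y)^{1/2}.$$

*Proof.* Compute $F_0(\xi)$ by reading pixels one at a time. First read the vertices of the triangles that meet $\{\xi\}\times[-2r,2r]$. Then follow each level line meeting this segment until it closes or reaches diameter $r$. This finds every small line surrounding a point of $\{\xi\}\times[-r,r]$. Let $\mathcal Q(\xi)$ be the set of pixels read.

Given the readings, the remaining noise values are independent and centered. Hence
$$E[F_0(\xi)Y]=E\Big[F_0(\xi)\sum_{i\in\mathcal Q(\xi)}a_in(i)\Big].$$
In reading order the sum is a martingale, so its second moment is $\sigma^2\sum_ia_i^2P(i\in\mathcal Q(\xi))$. Two applications of the Cauchy–Schwarz inequality give
$$|Cov(Z_0(\varphi),Y)|\le Cr\,\|\varphi\|_2\,(Var\,Y)^{1/2}\Big(\max_i\int_\Gamma P(i\in\mathcal Q(\xi))\,d\xi\Big)^{1/2}.$$

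Let $\Delta=|\xi-\xi(i)|$. The pixel $i$ is read only if $\Delta\le Cr$. If also $\Delta\ge C\varepsilon$, a level line must run from a triangle at $i$ to distance $c\Delta$. Applying (4.2) in disjoint concentric annuli bounds the probability of this by $C(\varepsilon/\min(\Delta,w))^c$, with $0<c<1$. The integral is therefore at most $Cr(\varepsilon/w)^c$. Since $\varepsilon/w\le Cw^{4/3}$ and $r=wL^2$, the lemma follows. ∎

## 6. Proofs of the main theorems.

**6.1. A representation of the residue.**

PROPOSITION 6.1. *Assume (4.1). Let $x\in\Gamma_t$, with $w^{1-\delta}\le h\le\sqrt T$ for a fixed $\delta\in(0,1)$. Put $S=(w^3/h)^{1/2}$ and $Z=Z_0(K_{x,t})$. Then $EZ=o(S)$ and $Var\,Z\asymp S^2$. With overwhelming probability,*
$$|R(x,t)+Z/m|\le L^C(w/h)^{1/6}S.\tag{6.1}$$

*Proof.* By Lemma 5.1 and (2.2),
$$EZ_\mu(K)=\mu m+O(r^2/h),\qquad r^2/h=L^4(w/h)^{1/2}S=o(S).\tag{6.2}$$

Cut $\Gamma$ into arcs $I$ of length comparable to $w^{1-\delta/2}$. On each of them define
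$$\beta_\varepsilon=\frac{Var\,Z_0(\mathbf 1_I)}{w^3|I|}.$$
By Lemma 5.2, $c\le\beta_\varepsilon\le C$. By (2.2), replacing $K$ by its means on these arcs changes it by $o(\|K\|_2)$ in $L^2$. The effect on covariances is controlled by Lemma 5.2. Nonadjacent arcs give independent variables, and adjacent arcs give a covariance $O(r^4)=o(w^3|I|)$. So for any two kernels $K,\tilde K$ in the stated range,
$$Cov(Z_0(K),Z_0(\tilde K))=w^3\int K\tilde K\beta_\varepsilon+o\big(w^3\|K\|_2\|\tilde K\|_2\big).\tag{6.3}$$
In particular $Var\,Z\asymp S^2$.

Now split $Z_\mu(K)$ over the blocks of section 5.1. Each term is bounded by $Cr^2/h$, and the terms fall into $O(1)$ families of independent variables. For $\mu=0$ their variances sum to $O(S^2)$, by Lemma 5.2. Bernstein's inequality gives $|Z|\le CL^2S$ with overwhelming probability.

Put $\mu_*=L^3S$, which is smaller than $w$, and let $|\mu|\le\mu_*$. By monotonicity, all block terms of $Z_\mu(K)-Z$ have the sign of $\mu$. By (6.2), their second moments therefore sum to at most $C(r^2/h)\mu_*$. Bernstein's inequality gives, with overwhelming probability,
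$$|Z_\mu(K)-Z-\mu m|\le L^C(w/h)^{1/4}S.\tag{6.4}$$

Take a net of values of $\mu$ in $[-\mu_*,\mu_*]$, with mesh of order $w^2$, such that $\lambda_0+\mu$ avoids the values of the noiseless pixels. With overwhelming probability, (6.4) and Lemma 4.2(ii) hold for all of them.

Fix one such $\mu$. All small lines have vanished before time $t$. The large lines other than the front remain disjoint from $\Gamma_t$, and they surround it exactly when they surrounded $\Gamma$. By the parity rule, $M_tv(x)>\lambda_0+\mu$ if $x$ is above the evolved front, and $M_tv(x)<\lambda_0+\mu$ if $x$ is below it.

The point $x$ has height $0$. By Theorem 3.2 and (6.4), the evolved front meets the normal through $x$ only at heights
$$Z+\mu m+O\big(L^Cw(w/h)^{2/3}\big),\qquad\text{where } w(w/h)^{2/3}=(w/h)^{1/6}S.$$
Since $|Z|/m=o(\mu_*)$, we can apply this to net points on either side of $-Z/m$, at a distance slightly larger than the error term divided by $m$. As $M_tu(x)=\lambda_0$, this proves (6.1). ∎

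**6.2. Proof of Theorem 2.1.** For fixed $\sigma$ and small $\varepsilon$, the hypotheses of Proposition 6.1 hold, with the same $S$. By (F1), $|R|\le\|v-u\|_\infty$, whose fourth moment is $O(\varepsilon^{-2})$. The exceptional event in (6.1) is therefore negligible in mean square, and
$$E(R+Z/m)^2=o(S^2).\tag{6.5}$$
This proves (i). Statement (iii) follows from (6.5), Lemma 5.3, and (2.2).

For (ii), take any sequence $\varepsilon\to0$ and any corresponding admissible pairs. By (6.3), the variables $-Z/(mS)$ and $G/S$ have the same covariance matrix up to $o(1)$. Pass to a subsequence along which this matrix converges.

A fixed linear combination of the variables $(Z-EZ)/(mS)$ is a sum over blocks. Its terms are centered and uniformly $o(1)$, and their variances have a bounded sum. After we discard $O(1)$ consecutive blocks, they form a $k$-dependent sequence with $k$ fixed. Under these conditions, Orey's central limit theorem [20] shows that the sum is asymptotically normal with its limiting variance. This is trivial if that variance is zero. The Cramér–Wold device and (6.5) give (ii) for one line.

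Distinct regular level lines are disjoint. For small $\varepsilon$, their variables $Z$ depend on disjoint sets of pixels and are independent. ∎

**6.3. Proof of Theorem 2.2: upper bound.** We compare $u$ with a paraboloid, whose level lines are circles. Let $h=\varepsilon^{9/35}$ and $u\in\mathcal F$. Choose a vector $p$ with $|p|=\max(|Du(x)|,h)$ and $|p-Du(x)|\le h$. For $B_1\ge B+1$, Taylor's formula gives
$$u(z)\le u^+(z):=u(x)+h^2+p\cdot(z-x)+B_1|z-x|^2\qquad\text{for all }z.$$
The level circles of $u^+$ are centered at $z_0=x-p/(2B_1)$. The one that reaches $x$ at time $t$ has initial radius
$$\rho=(|x-z_0|^2+2t)^{1/2}\ge h,$$
and its level is $u(x)+(1+2B_1)h^2$. Fix $B_1$ so large that $\rho\le1$ and $B(z_0,2\rho)\subset\Omega$ for small $\varepsilon$. Truncate $u^+$ at a constant larger than $B$ and than its values on this disk. It is then an image, and it still dominates $u$.

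Divide lengths by $\rho$ and grey levels by $B_1\rho^2$. Near the unit circle, the image becomes $|z|^2$ plus a constant. The new time is at most $(2+1/(4B_1^2))^{-1}$, which is less than the extinction time $1/2$. The other parameters become
$$\varepsilon'=\frac\varepsilon\rho,\qquad\sigma'=\frac{\sigma}{B_1\rho^2},\qquad h'=\frac h\rho,\qquad w'\asymp\varepsilon^{3/7}\rho^{-11/7}.$$
Since $h\le\rho\le1$,
$$c\varepsilon^{3/7}\le w'\le w'/h'\le C\varepsilon^{3/7}h^{-11/7}=C\varepsilon^{6/245}.$$
So (4.1) holds, and Proposition 6.1 applies with $\delta=1/20$, uniformly in $u$. In the original units, the size of the residue is
$$B_1\rho^2(w'^3/h')^{1/2}\asymp\rho^{1/7}\varepsilon^{9/14}h^{-1/2}\le\varepsilon^{18/35}.$$
Also $h^2=\varepsilon^{18/35}$. Add the same noise to $u$ and $u^+$ and apply (F1). With overwhelming probability, $M_tv(x)-u(x)$ is bounded above by a variable with second moment $O(\varepsilon^{36/35})$. The same argument applies to $-u$. The exceptional events are negligible, because $|M_tv(x)-u(x)|\le2B+\max|n(i)|$. ∎

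**6.4. Proof of Theorem 2.2: lower bound.** Choose $\rho_0>0$ such that $B(x,5\rho_0)\subset\Omega$. We use one image for each of three ranges of scales.

*Intermediate scales, $\varepsilon^{11/35}\le h\le\rho_0$.* Take $z_0$ with $|x-z_0|=\rho_0$. For a small constant $a>0$, some $u\in\mathcal F$ equals $a|z-z_0|^2$ on $B(z_0,3\rho_0)$. Then $M_tu(x)-u(x)=2ah^2$. Rescale the relevant circle to unit radius, as in section 6.3. Proposition 6.1 and (6.5) give $Var\,R\asymp\varepsilon^{9/7}/h$ and $(ER)^2=o(Var\,R)$, uniformly in $h$. The mean square error is therefore
$$Var\,R+(2ah^2+ER)^2\ge c\big(\varepsilon^{9/7}/h+h^4\big)\ge c\,\varepsilon^{36/35}.$$

*Small scales, $h\le\varepsilon^{11/35}$.* Take $u=0$ and $\lambda=\varepsilon^{18/35}$. It suffices to show that $P(M_tv(x)>\lambda)\ge c$.

Suppose first that $h\ge1000\varepsilon$, and put $\rho=h/10$. Then $\rho\lambda^{4/3}/\varepsilon\le1$. By (P2) and Harris's inequality, with probability at least $c$ there is a black circuit at $(z,\rho)$ for every point $z$ of a square grid of mesh $1.2\rho$ in $B(x,6h)$. These circuits form a connected net.

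Every level line meeting $B(x,5h)$ is trapped in one circuit. It does not surround the net, and it vanishes before time $t$. The other lines avoid the flow of the circle $\partial B(x,5h)$, so they do not reach $x$ by time $t$. By the parity rule, $x$ is black at time $t$.

If $h<1000\varepsilon$, use instead the event that all pixels of $B(x,10^4\varepsilon)$ are black.

*Large scales, $h\ge\rho_0$.* Take $u\in\mathcal F$ supported in $B(x,\rho_0/2)$ with $u(x)>0$, and put $\lambda=u(x)/2$. By (P1) for white circuits, with probability tending to one every level line not contained in $B(x,\rho_0)$ has diameter less than $\rho_0$. All level lines then vanish before time $\rho_0^2$. Hence $M_tv(x)<u(x)/2$, and the mean square error is bounded below by a constant. ∎

## 7. Discussion and comparison.

**7.1. Three local filters.** The filters of Table 1 all have a method noise of order $h^2$ on smooth images. They differ in their noise residue. The first two rows balance the variance estimates of [4] against a squared method noise $h^4$. The last row follows from Theorems 2.1 and 2.2.

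TABLE 1. *Orders of magnitude on smooth images. The last two columns are for fixed $\sigma$.*

| Filter | Variance of the residue | Balancing scale $h$ | Mean square error |
|---|---|---|---|
| Gaussian smoothing | $\sigma^2\varepsilon^2/h^2$ | $\varepsilon^{1/3}$ | $\varepsilon^{4/3}$ |
| Mean along a known direction | $\sigma^2\varepsilon/h$ | $\varepsilon^{1/5}$ | $\varepsilon^{4/5}$ |
| Mean curvature motion | $\sigma^{12/7}\varepsilon^{9/7}/h$ | $\varepsilon^{9/35}$ | $\varepsilon^{36/35}$ |

On a regular level line, curvature motion has a smaller variance than the directional mean, by a factor of order $(\varepsilon/\sigma)^{2/7}$. This is so even though it is not told the true direction: the front draws on pixels throughout a band of width $w$. Its error is nevertheless larger, by a power of $\varepsilon$, than that of Gaussian smoothing, which attains the minimax order for this smoothness [25].

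**7.2. The shape of the residue.** The variable $Z$ of Proposition 6.1 averages over a length $h$ along the level line, and it depends only on pixels within $3r\ll h$ of that line. The residue therefore consists of streaks aligned with the level lines of the clean image. By Theorem 2.1(iii), these streaks are asymptotically uncorrelated with any linear smoothing of the noise. In this precise sense they are an artifact of the filter.

## REFERENCES

[1] M. Aizenman and A. Burchard, *Hölder regularity and dimension bounds for random curves*, Duke Math. J., 99 (1999), pp. 419–453.

[2] L. Alvarez, F. Guichard, P.-L. Lions, and J.-M. Morel, *Axioms and fundamental equations of image processing*, Arch. Rational Mech. Anal., 123 (1993), pp. 199–257.

[3] E. Arias-Castro and D. L. Donoho, *Does median filtering truly preserve edges better than linear filtering?*, Ann. Statist., 37 (2009), pp. 1172–1206.

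[4] A. Buades, B. Coll, and J. M. Morel, *A review of image denoising algorithms, with a new one*, Multiscale Model. Simul., 4 (2005), pp. 490–530.

[5] Y.-G. Chen, Y. Giga, and S. Goto, *Uniqueness and existence of viscosity solutions of generalized mean curvature flow equations*, J. Differential Geom., 33 (1991), pp. 749–786.

[6] A. Ciomaga and J.-M. Morel, *A proof of equivalence between level lines shortening and curvature motion in image processing*, SIAM J. Math. Anal., 45 (2013), pp. 1047–1067.

[7] D. Coupier, A. Desolneux, and B. Ycart, *Image denoising by statistical area thresholding*, J. Math. Imaging Vision, 22 (2005), pp. 183–197.

[8] H. Du, Y. Gao, X. Li, and Z. Zhuang, *Sharp asymptotics for arm probabilities in critical planar percolation*, arXiv:2205.15901, 2022.

[9] L. C. Evans and J. Spruck, *Motion of level sets by mean curvature.* I, J. Differential Geom., 33 (1991), pp. 635–681.

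[10] M. Gage and R. S. Hamilton, *The heat equation shrinking convex plane curves*, J. Differential Geom., 23 (1986), pp. 69–96.

[11] M. A. Grayson, *The heat equation shrinks embedded plane curves to round points*, J. Differential Geom., 26 (1987), pp. 285–314.

[12] G. Grimmett, *Percolation*, 2nd ed., Springer-Verlag, Berlin, 1999.

[13] H. Hopf, *Über die Drehung der Tangenten und Sehnen ebener Kurven*, Compositio Math., 2 (1935), pp. 50–62.

[14] H. Kesten, *Scaling relations for 2D-percolation*, Comm. Math. Phys., 109 (1987), pp. 109–156.

[15] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, Providence, RI, 1968.

[16] J. Lauer, *A new length estimate for curve shortening flow and low regularity initial data*, Geom. Funct. Anal., 23 (2013), pp. 1934–1961.

[17] A. Neves, *Singularities of Lagrangian mean curvature flow: Zero-Maslov class case*, Invent. Math., 168 (2007), pp. 449–484.

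[18] P. Nolin, *Critical exponents of planar gradient percolation*, Ann. Probab., 36 (2008), pp. 1748–1776.

[19] P. Nolin, *Near-critical percolation in two dimensions*, Electron. J. Probab., 13 (2008), pp. 1562–1623.

[20] S. Orey, *A central limit theorem for m-dependent random variables*, Duke Math. J., 25 (1958), pp. 543–546.

[21] B. Sapoval, M. Rosso, and J.-F. Gouyet, *The fractal nature of a diffusion front and the relation to percolation*, J. Physique Lett., 46 (1985), pp. 149–156.

[22] O. Schramm and J. E. Steif, *Quantitative noise sensitivity and exceptional times for percolation*, Ann. of Math., 171 (2010), pp. 619–672.

[23] A. Sobnack and P. M. Topping, *Delayed parabolic regularity for curve shortening flow*, arXiv:2408.04049, 2024.

[24] A. Sobnack and P. M. Topping, *The Harnack inequality without convexity for curve shortening flow*, arXiv:2601.13767, 2026.

[25] C. J. Stone, *Optimal rates of convergence for nonparametric estimators*, Ann. Statist., 8 (1980), pp. 1348–1360.
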